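# The Local Approach to Network-Altering Policies: A Phase Transition in What Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the average outcome under a network-wide policy can be learned when the only restriction on interference is that influence decays geometrically with path distance. For any network formation model and any policy, we bound the minimax error above and below using a stopping rule for the likelihood ratio of local configurations. We then solve the problem for policies that change the mean degree of a sparse Erdős–Rényi network. The error is polynomial in the sample size $n$, of order $\exp\{-(A+o(1))(\log n)^{1/3}\}$, or polynomial in $\log n$, according to whether the *counterfactual* network is subcritical, critical, or supercritical. We find the exponents, the constant $A$, and a region in which the parametric rate is attained. A policy that removes most links can be far easier to evaluate than one that removes a few.

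## 1 Introduction

Many policies work by changing who is linked to whom. A distancing order removes contacts throughout a village, and a mentoring program adds them throughout a school. To evaluate such a policy in advance, a researcher has to predict the average outcome in a network that differs everywhere from the networks in the data.

The local approach of Auerbach, Guo and Tabord-Meehan (2021), henceforth AGT, poses this problem without a parametric model. An agent's expected outcome is an unknown function $h$ of the network rooted at that agent, and distant parts of the network have little influence. AGT estimate $h$ at one rooted network at a time. They suggest that averages over many rooted networks may be estimable at faster rates (their Remark 4.2). They also note that they have no analytical description of the matching probabilities behind their error bound, even in simple models (their Appendix B). In this paper, we ask which network-wide policies their model allows one to evaluate, and how accurately.

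Our main result answers this question for the benchmark model of a sparse network. The researcher observes $C$ independent Erdős–Rényi communities, each with $m$ agents and mean degree about $\lambda$. The policy changes the mean degree to $\kappa\ne\lambda$. Influence from beyond distance $r$ is at most $\delta^r$. Write $n=Cm$ and $I(x)=x-1-\log x$. When $m$ is large relative to $(\log n)^2$, the minimax root-mean-squared error has the following order.

| Counterfactual mean degree | Minimax error |
|---|---|
| $\kappa<1$ and $2I(\kappa)\ge I(\lambda)$ | $C^{-1/2}$ |
| $\kappa<1$ and $2I(\kappa)< I(\lambda)$ | $C^{-1/2}+n^{-I(\kappa)/I(\lambda)+o(1)}$ |
| $\kappa=1$ | $C^{-1/2}+\exp\{-(A+o(1))(\log n)^{1/3}\}$ |
| $\kappa>1$ | $C^{-1/2}+(\log n)^{-\log(1/\delta)/\log\kappa}$ |

We compute $A$, and also the leading term of the $o(1)$ in the second row. The type of rate depends on whether the counterfactual network has a giant component, and not on whether the observed one does.

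Small interventions are therefore not the easy ones. Take $\lambda=2$, roughly the mean degree in the Erdős–Rényi simulations of AGT. A policy that deletes 75 percent of links at random can be evaluated at the parametric rate. Deleting 60 percent gives the exponent $0.075$. Deleting 1 percent gives a logarithmic rate, whatever estimator is used.

Our main tool applies to any network formation model and any policy. One follows the likelihood ratio between counterfactual and observed local configurations as the radius grows, and stops when it crosses a geometrically falling boundary. The stopping radius yields both an estimator and a least favorable response function.

Existing work on network-altering policies restricts interference more tightly. Ogburn et al. (2024) use low-dimensional summaries of an agent's neighbors, and Chen, Hu and Jiang (2026) let outcomes depend only on the links within a given neighborhood. Work on decaying interference, minimax rates and off-policy evaluation mostly reassigns treatments on a fixed network (see for instance Leung 2022a,b; Kandiros, Harshaw and Sävje 2026; Loomba and Eckles 2026). To our knowledge, minimax rates for network-altering policies under interference of unbounded range have not been obtained before.

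Several of our ingredients have precedents. Donoho (1994) shows that two-point bounds determine minimax rates for linear functionals, and Armstrong and Kolesár (2021) apply this theory to treatment effects. The role of large likelihood ratios is studied by Khan and Tamer (2010) and Chatterjee and Diaconis (2018). Our estimator is a multiscale relative of the thresholded weighting estimators of Wang, Agarwal and Dudík (2017) and Ma et al. (2022). The exponent $1/3$ comes from a confinement trade-off of the kind in Donsker and Varadhan (1979). Iterating a generating function near a double fixed point is the classical method for the height of random trees (Rényi and Szekeres 1967; Flajolet and Odlyzko 1982).

Section 2 defines the stopping radius. Section 3 states the econometric model. Section 4 contains the estimator and the results. Section 5 concludes. Proofs are in the appendix.

## 2 Overlap between local configurations

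We first describe our measure of overlap informally and then define it.

### 2.1 Informal description

Consider an agent in the counterfactual network and reveal their surroundings one radius at a time. At first the configuration is also plausible under the status quo, so the data can be reweighted to represent it. As more agents are revealed, evidence of the policy accumulates and the required weight grows.

At some radius the researcher should stop and ignore the rest of the network. Stopping at radius $r$ risks a bias of $\delta^r$, while continuing costs variance in proportion to the weight. We stop when the weight first exceeds a fixed multiple of $\delta^r$.

### 2.2 Formal definition

Networks are undirected, unweighted and locally finite, and each agent has a binary treatment. A rooted network $g$ is the connected component of a focal agent, called the root. Its truncation $g^r$ is the subnetwork induced by the agents within path distance $r$ of the root, and $|g^r|$ is the number of these agents. We write $g^r\simeq \tilde g^r$ if some relabeling preserves the root, the links and the treatments. Rooted networks carry the local topology of Benjamini and Schramm (2001).

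Let $P$ and $Q$ be the distributions of an agent's rooted network $G$ under the status quo and under the policy. The likelihood ratio at radius $r$ is
$$L_r(g):=\frac{Q(G^r\simeq g^r)}{P(G^r\simeq g^r)}\in[0,\infty],$$
with $0/0=0$. Fix $\delta\in(0,1)$. For $\tau>0$ and $n>0$ define
$$\sigma_\tau:=\inf\{r\ge0: L_r>\tau\delta^r\},\qquad b(\tau):=E_Q[\delta^{\sigma_\tau}],\qquad \rho(n):=\inf_{\tau>0}\max\{b(\tau),\tau/n\}.$$
Since $Q(L_r\le\tau\delta^r)\le\tau\delta^r$, the stopping radius $\sigma_\tau$ is finite $Q$-almost surely. Both $b$ and $\rho$ are nonincreasing, and for every $\tau$
$$\min\{b(\tau),\tau/n\}\le\rho(n)\le\max\{b(\tau),\tau/n\}.\tag{1}$$

## 3 Econometric model

### 3.1 Main specification

The researcher observes $C$ communities. In community $c$ they observe the network $D_c$, including its treatments, and the outcomes $Y_{ic}$ of $m$ agents with rooted networks $G_{ic}$. Let $n:=Cm$.

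**Assumption 3.1.**

(i) The communities are independent and identically distributed, and each $G_{ic}$ has distribution $P$.

(ii) $E[Y_{ic}\mid D_c]=h(G_{ic})$ and $E[Y_{ic}^2\mid D_c]\le2$.

(iii) The distribution of $D_c$ and the distribution $Q$ are known.

Parts (i) and (ii) describe the multiple-networks setting of AGT. The network is exogenous, and outcomes may be arbitrarily dependent within a community. Part (iii) holds when links are assigned by design. It can only strengthen our lower bounds.

**Assumption 3.2.** The function $h$ satisfies $|h|\le1$, and $|h(g)-h(\tilde g)|\le\delta^r$ whenever $g^r\simeq\tilde g^r$.

Up to normalization, this is Assumption 4.3 of AGT with the modulus $\phi(x)=\delta^{(1-x)/x}$. They give that modulus for their examples of neighborhood spillovers, social capital and social interactions.

### 3.2 Parameter of interest

Our object of interest is the average counterfactual outcome $\theta:=E_Q[h(G)]$. Its minimax error is
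$$\mathcal R:=\inf_{\tilde\theta}\ \sup\ \big(E[(\tilde\theta-\theta)^2]\big)^{1/2}.$$
The infimum is over all estimators. The supremum is over all outcome distributions that satisfy Assumptions 3.1 and 3.2.

The average policy effect is $\theta-E_P[h(G)]$. The sample mean estimates the second term with error $O(C^{-1/2})$, so the minimax error for the policy effect differs from $\mathcal R$ by at most this amount.

## 4 Applications to policy evaluation

We first describe the estimator and give bounds that hold for any $P$ and $Q$. We then apply them to a change in the density of links.

### 4.1 Estimator

Choose a threshold $\tau>0$ and a size cap $v\in[1,\infty]$. Let $\sigma$ be the smaller of $\sigma_\tau$ and the first $r$ with $|G^r|>v$. Define
$$w_r(g):=\frac{Q(G^r\simeq g^r,\ \sigma=r+1)}{P(G^r\simeq g^r)},\qquad W:=\sum_{r\ge0}w_r,\qquad \hat\theta:=\frac1n\sum_{c=1}^C\sum_{i=1}^m W(G_{ic})Y_{ic}.$$
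In words, each counterfactual agent is represented by the observed agents who match them at the last radius before stopping. The cap serves only to control overlapping neighborhoods in large communities.

### 4.2 Bounds on estimation error

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2,*
$$\frac1{2e}\max\{C^{-1/2},\rho(n)\}\ \le\ \mathcal R\ \le\ \Big(\frac1{\delta^2}+\frac4{\delta(1-\delta)}\Big)^{1/2}\rho(C).$$

The upper bound comes from $\hat\theta$ with $v=\infty$. The bound by $\rho(n)$ comes from a multiple of the response function $\delta^{\sigma_\tau}$. Since $\rho(C)\le m\rho(n)$, the two sides have the same order whenever $m$ is bounded. This gives a classification of policies that does not depend on $\delta$.

**Corollary 4.1.** *Fix $P$, $Q$ and $m$, and let $C\to\infty$.*

*(i) $\mathcal R=O(C^{-1/2})$ if and only if $\sup_rE_Q[L_r]<\infty$.*

*(ii) $\mathcal R=O(C^{-\alpha})$ for some $\alpha>0$ if and only if there are $s>0$ and $K<\infty$ such that $E_Q[L_r^s]\le K^{r+1}$ for all $r$.*

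### 4.3 Changing the density of links

**Assumption 4.1.** Each community consists of the $m$ observed agents. Links are independent, with probability $\lambda/m$ under the status quo and $\kappa/m$ under the policy, for fixed positive $\lambda\ne\kappa$. Treatments are i.i.d., independent of the links, and unaffected by the policy. Limits are taken as $n\to\infty$ with $m/(\log n)^2\to\infty$.

When $\kappa<\lambda$, the policy deletes each link independently with probability $1-\kappa/\lambda$. Some growth condition on $m$ is needed, because for fixed $m$ there are finitely many rooted networks and every rate is parametric. We place no upper bound on $m$.

Let $a:=\log(1/\delta)$ and recall that $I(x)=x-1-\log x$. The symbol $\asymp$ denotes upper and lower bounds up to constants depending on $(\lambda,\kappa,\delta)$. Any $o(1)$ term may differ between the two bounds.

**Theorem 4.2.** *Maintain Assumptions 3.1, 3.2 and 4.1.*

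*(i) If $\kappa<1$ and $2I(\kappa)\ge I(\lambda)$, then $\mathcal R\asymp C^{-1/2}$.*

*(ii) If $\kappa<1$ and $2I(\kappa)<I(\lambda)$, then with $\gamma:=I(\kappa)/I(\lambda)$,*
$$\mathcal R\asymp C^{-1/2}+n^{-\gamma}\exp\Big\{-\Big(\frac32+o(1)\Big)\Big(\frac{4\pi^2a^2(1-2\gamma)^2(1-\gamma)}{I(\lambda)}\log n\Big)^{1/3}\Big\}.$$

*(iii) If $\kappa=1$, then*
$$\mathcal R\asymp C^{-1/2}+\exp\Big\{-\Big(\frac32+o(1)\Big)\Big(\frac{\pi^2a^2}{I(\lambda)}\log n\Big)^{1/3}\Big\}.$$

*(iv) If $\kappa>1$, then $\mathcal R\asymp C^{-1/2}+(\log n)^{-\beta}$, where $\beta:=a/\log\kappa$.*

*In each case $\hat\theta$ attains the upper bound for a suitable choice of $\tau$ and $v$.*

The exponent $\gamma$ has a simple interpretation. Apart from giant components, the largest component in the data has about $\log n/I(\lambda)$ agents. Under the policy, a fraction of about $n^{-\gamma}$ of agents belong to components larger than this.

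Decay of influence does not improve this exponent, because large components can be shallow. Fitting $N$ agents within radius $r$ costs a probability factor of only $e^{-O(N/r^2)}$. Balancing this factor against $\delta^r$, with $N$ of order $\log n$, gives $r$ of order $(\log n)^{1/3}$. The factor $4$ in (ii) is absent from (iii) because the hardest configurations have different shapes. For $\kappa<1$ they widen and then die out, while for $\kappa=1$ they are widest at their boundary.

For $\kappa>1$, a typical agent in the giant component has of order $\log n$ others within radius $\log\log n/\log\kappa$. Such a neighborhood already contains more evidence of the policy than the data can offset, however close $\kappa$ is to $\lambda$.

**Remark 4.1.** The lower bounds are worst-case statements over Assumption 3.2. They do not apply to a researcher who knows that outcomes follow, say, a linear-in-means model. They measure the cost of assuming only decay with distance.

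### 4.4 The gain from averaging

We now compare estimating $\theta$ with estimating $h$ itself. Let
$$\mathcal R_h:=\inf_{\tilde h}\ \sup\ E\int|\tilde h-h|\,dQ.$$
The estimator of AGT finds, in each community, the agents whose rooted networks are closest to $g$ and averages their outcomes. It then averages over the $k$ communities with the closest matches.

**Theorem 4.3.** *Maintain Assumptions 3.1, 3.2 and 4.1.*

*(i) If $\kappa<1$, then $\mathcal R_h\ge n^{-I(\kappa)/(1+I(\lambda))-o(1)}$.*

*(ii) If $\kappa=1$, then $\mathcal R_h\ge\exp\{-(\frac32+o(1))(\pi^2a^2\log n/(1+I(\lambda)))^{1/3}\}$.*

*(iii) If $\kappa>1$, $m\ge(\log C)^{2+\beta}$ and $\log m=O(\log C)$, then $\mathcal R_h=O((\log n)^{-\beta})$. The estimator of AGT with $k=\lceil C^{1/2}\rceil$ attains this bound.*

For these policies, the suggestion that averaging improves the rate is thus correct on only one side of the transition. Setting aside the term $C^{-1/2}$, averaging gains a power of $n$ in case (ii) of Theorem 4.2 and an unbounded factor in case (iii). In case (iv), under the conditions above, the single number $\theta$ is as hard to estimate as the whole function $h$.

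## 5 Conclusion

This paper determines how well the local approach can evaluate a change in the density of a sparse random network. Policies that break the network into small components can be evaluated at polynomial rates. Policies that leave or create a giant component can be evaluated only at logarithmic rates, even when they change very little.

Theorem 4.1 reduces the same question for other models, with a bounded number of outcomes per community, to the tails of a likelihood ratio. Spatial and strategic models are natural next cases. We also leave open the case in which the distribution of the network has to be estimated.

## A Proof of claims

Throughout, $K$ is a finite constant that may change from line to line. We use the following two-point bound, a consequence of Lemma 2.6 in Tsybakov (2009). Suppose two distributions of the data have Kullback–Leibler divergence at most $d$ and parameter values $\pm x$. Then any estimator errs by at least $x$ with probability at least $e^{-d}/4$, on average over the two.

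### A.1 Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** We analyze $\hat\theta$ for general $v$. Let $\bar b:=E_Q[\delta^\sigma]$.

The event $\{\sigma>r\}$ is determined by $G^r$. Hence $w_r(g)>0$ implies $w_r(g)\le L_r(g)\le\tau\delta^r$ and $|g^r|\le v$. The measures $w_r\,dP$ and $\mathbf 1\{\sigma=r+1\}\,dQ$ give equal mass to each set $\{G^r\simeq g^r\}$, and $h$ varies by at most $\delta^r$ on such a set. Therefore
$$|E\hat\theta-\theta|=|E_P[Wh]-E_Q[h]|\le Q(\sigma=0)+\sum_{r}\delta^rQ(\sigma=r+1)\le\bar b/\delta.\tag{2}$$
Since $E_P[w_r]=Q(\sigma=r+1)$, we also have
$$E_P[W^2]\le2\sum_{r\le r'}\tau\delta^{r'}E_P[w_r]\le\frac{2\tau\bar b}{\delta(1-\delta)}.\tag{3}$$
By Cauchy–Schwarz, $|E[Y_{ic}Y_{jc}\mid D_c]|\le2$. Since $W\ge 0$,
$$\operatorname{var}(\hat\theta)\le\frac2C\,E\Big[\Big(\frac1m\sum_iW(G_{i1})\Big)^2\Big]\le\frac2C\,E_P[W^2].\tag{4}$$
The upper bound follows by taking $v=\infty$, so that $\bar b=b(\tau)$, and optimizing over $\tau$.

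For the lower bound, let $h_\tau:=\delta^{\sigma_\tau}$ with $\delta^\infty=0$. If $g^r\simeq\tilde g^r$, then the two stopping radii are equal or both exceed $r$. So $h_\tau$ satisfies Assumption 3.2. We have $E_Q[h_\tau]=b(\tau)$. Since $L_r>\tau\delta^r$ on $\{\sigma_\tau=r\}$,
$$E_P[h_\tau^2]=\sum_r\delta^{2r}P(\sigma_\tau=r)\le\frac1\tau\sum_r\delta^rQ(\sigma_\tau=r)=\frac{b(\tau)}\tau.$$

Fix $0<x<\rho(n)$ and set $\tau=nx$, so that $b(\tau)>x$. Consider $h=\pm xh_\tau/b(\tau)$, with independent standard normal errors added to the outcomes. Then $\theta=\pm x$ and $E_P[h^2]\le1/n$. The divergence is $2nE_P[h^2]\le2$, and the two-point bound gives $\mathcal R\ge x/(2e)$.

Finally, take $h=\pm C^{-1/2}$ and add one standard normal error per community, common to its members. The divergence is $2$, so $\mathcal R\ge C^{-1/2}/(2e)$. ∎

**Proof of Corollary 4.1.** For $0<\alpha\le1/2$, Theorem 4.1 and (1) show that $\mathcal R=O(C^{-\alpha})$ if and only if $b(\tau)=O(\tau^{-\alpha/(1-\alpha)})$.

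(i) If $E_Q[L_r]<\infty$, then $(L_j)_{j\le r}$ is a square-integrable $P$-martingale. Optional stopping gives
$$b(\tau)\le\frac1\tau E_P[L_{\sigma_\tau}^2;\sigma_\tau\le r]+\delta^r\le\frac{E_Q[L_r]}\tau+\delta^r.\tag{5}$$
Letting $r\to\infty$ proves sufficiency.

Conversely, suppose $b(\tau)=O(1/\tau)$. Any bounded function $f$ of $G^r$ is a multiple of a function satisfying Assumption 3.2. Letting $\tau\to\infty$ in (2) and (3), with $v=\infty$, gives $(E_Q[f])^2\le KE_P[f^2]$ with $K$ independent of $r$. For $f=\min\{L_r,x\}$ we have $E_P[f^2]\le E_Q[f]$, so $E_Q[f]\le K$. Now let $x\to\infty$.

(ii) Suppose the moment bound holds. By Jensen's inequality we may decrease $s$, and $K$ with it, until $K\delta^{1-s}<1$. Markov's inequality then gives
$$b(\tau)\le\sum_r\delta^r(\tau\delta^r)^{-s}K^{r+1}=O(\tau^{-s}).$$
Conversely, $Q(L_r>\tau)\le Q(\sigma_\tau\le r)\le\delta^{-r}b(\tau)$. Integrating this tail gives the moment bound for any $s<\alpha/(1-\alpha)$. ∎

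### A.2 Preliminary lemmas

From here on Assumption 4.1 holds and $n$ is large. Write
$$p:=\lambda/m,\qquad q:=\kappa/m,\qquad \mu:=I(\lambda)-I(\kappa),\qquad\eta:=\frac{(\lambda-\kappa)^2}{m-\lambda}.$$
Note that $\eta(\log n)^2\to0$. Let $Z_j$ be the number of agents at distance $j$ from the root.

The first lemma shows that the effective sample size is close to $n$, even under arbitrary dependence within communities.

**Lemma A.1.** *For every finite $v\ge1$ and every integer $r_*\ge0$,*
$$\mathcal R\le K\big(C^{-1/2}+\rho(n/v^2)+Q(|G^{r_*}|>v)+\delta^{r_*}\big).$$

*Proof.* Fix distinct agents $i,j$ in one community and radii $r\le r'$. Let $B$ and $B'$ be the labeled balls of radius $r$ around $i$ and radius $r'$ around $j$. We claim that
$$E[w_r(G_i)w_{r'}(G_j)]\le(1-p)^{-v^2}E_P[w_r]E_P[w_{r'}]+\frac{(1+\lambda)v^2}m\,\tau\delta^{r'}E_P[w_r].\tag{6}$$
Only balls with at most $v$ agents contribute.

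Specifying a labeled ball fixes its internal links and treatments, and forbids links from its interior to its complement. For two disjoint balls, at most $v^2$ pairs are constrained by both specifications, and both forbid those links. The joint probability is therefore at most $(1-p)^{-v^2}$ times the product of the marginals. This gives the first term of (6).

For intersecting balls, bound $w_{r'}$ by $\tau\delta^{r'}\mathbf 1\{|B'|\le v\}$. Given the isomorphism class of $B$, agent $j$ lies in $B$ with probability at most $v/m$. If $j\notin B$, condition on $B$ and on the network induced on its complement. Let $B''\subseteq B'$ be the ball of radius $r'$ around $j$ in that induced network. A contribution requires $|B''|\le v$ and a link between $B$ and $B''$. Each such pair is linked with conditional probability at most $p$, so this has probability at most $v^2p$. This proves (6).

Suppose $m\ge v^2$, so that $(1-p)^{-v^2}\le K$. Sum (6) over the radii, use $E_P[W]\le1$, and use (3) for the terms with $i=j$. Then (4) gives
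$$\operatorname{var}(\hat\theta)\le K\big(C^{-1}+v^2\tau\bar b/n\big).$$
If $m<v^2$, the same bound follows directly from (3) and (4). Combining it with (2) gives $\mathcal R\le K(C^{-1/2}+\bar b+v^2\tau/n)$. Finally, $\bar b\le b(\tau)+Q(|G^{r_*}|>v)+\delta^{r_*}$, and we optimize over $\tau$. ∎

The next two lemmas supply the upper bounds on $b$.

**Lemma A.2.** *For $s\in[0,1]$ let $y_0=y_0'=0$ and*
$$y_{j+1}=\kappa(\kappa/\lambda)^se^{y_j}-\kappa+s(\lambda-\kappa+\eta),\qquad y'_{j+1}=\kappa(e^{y'_j}-1)+s.$$
*Then $E_Q[L_r^s]\le e^{y_{r+1}}$ and $E_Q[e^{s|G^r|}]\le e^{y'_{r+1}}$. If $\kappa>1$, there is $c_1>0$ such that, for every $r$, both bounds are at most $e$ when $s=c_1\kappa^{-r}$.*

*Proof.* Explore the network by distance from the root. Let $\Lambda_j$ be the likelihood ratio of the link indicators of all pairs containing an agent at distance less than $j$.

Given these indicators, the next step reveals at most $mZ_j$ new independent indicators, and $Z_{j+1}$ is at most their sum. For $u\ge1$ put
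$$\varphi(u):=q(q/p)^su+(1-q)\Big(\frac{1-q}{1-p}\Big)^s.$$
Jensen's inequality gives $\varphi(u)\ge\varphi(1)\ge1$, and so
$$E_Q[\Lambda_{j+1}^su^{Z_{j+1}}]\le E_Q[\Lambda_j^s\varphi(u)^{mZ_j}].$$
The inequality $(1+x)^s\le1+sx$ gives
$$0\le m\log\varphi(u)\le m(\varphi(u)-1)\le\kappa(\kappa/\lambda)^su-\kappa+s(\lambda-\kappa+\eta).$$
Iterating from $u=1$ shows that $y_j\ge0$ and $E_Q[\Lambda_{r+1}^s]\le e^{y_{r+1}}$. Since $L_r=E_P[\Lambda_{r+1}\mid G^r]$, Jensen's inequality gives
$$E_Q[L_r^s]=E_P[L_r^{1+s}]\le E_P[\Lambda_{r+1}^{1+s}]=E_Q[\Lambda_{r+1}^s].$$

The second bound holds because the exploration is dominated by a branching process with Binomial$(m,q)$ offspring, whose generating function is at most $e^{\kappa(u-1)}$.

Now let $\kappa>1$. As long as their terms are at most $1$, both recursions satisfy $y_{j+1}\le\kappa y_j+K(y_j^2+s)$. Then $z_j:=y_j+Ks/(\kappa-1)$ satisfies $z_{j+1}\le\kappa z_je^{Kz_j}$. For small $c_1$ we have $2z_0\kappa^{r+1}\le1$ and $K\sum_{j\le r}2z_0\kappa^j\le\log2$. Induction gives $z_j\le2z_0\kappa^j\le1$ for $j\le r+1$. ∎

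For $\kappa\le1$ we change variables. With $x_j:=y_j+x_0$,
$$x_{j+1}=e^{x_j}-1+\epsilon,\qquad x_0:=\log\kappa+s\log(\kappa/\lambda),\qquad\epsilon:=s(\mu+\eta)-I(\kappa).\tag{7}$$
We will use the following fact:
$$\text{if }\kappa<1\text{ and }s\mu\le I(\kappa),\text{ then }x_0<0.\tag{8}$$
If it failed, $x_0$ would vanish at some $s'\in(0,s]$. At that point
$$s'\mu-I(\kappa)=\kappa\big[(\lambda/\kappa)^{-s'}-1+s'(\lambda/\kappa-1)\big]>0$$
by strict convexity. This is impossible, because the left side is affine in $s'$ and nonpositive at $0$ and at $s$.

**Lemma A.3.** *Let $x_{j+1}=e^{x_j}-1+\epsilon$, where $x_0$ and $\epsilon$ vary along a sequence with $r\to\infty$. Suppose that either*

*(a) $\limsup rx_0\le0$ and $\limsup r^2\epsilon<\pi^2/2$, or*

*(b) $rx_0\to-\infty$ and $\limsup r^2\epsilon<2\pi^2$.*

*Then eventually $x_j\le1$ for all $j\le r+1$.*

*Proof.* Each $x_j$ is nondecreasing in $x_0$ and $\epsilon$. We may therefore take $\epsilon=2\omega^2/r^2$ and $x_0=2\omega\tan(\alpha)/r$, for fixed $\omega>0$ and $\alpha>-\pi/2$ with $\alpha+\omega<\pi/2$. In case (a), choose $\omega$ close to $\pi/2$ and then $\alpha>0$ small. In case (b), choose $\omega$ close to $\pi$ and then $\alpha$ close to $-\pi/2$.

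While $X_j:=rx_j$ stays bounded,
$$X_{j+1}-X_j=r^{-1}\big(X_j^2/2+2\omega^2+O(1/r)\big).$$
This is an Euler scheme for $X'=X^2/2+2\omega^2$. The solution $X(u)=2\omega\tan(\alpha+\omega u)$ is bounded on a neighborhood of $[0,1]$. By Gronwall's inequality the scheme converges uniformly there, so $x_j=O(1/r)$ for $j\le r+1$. ∎

For the lower bounds, let $\Pi_\lambda$ be the distribution of the branching tree with Poisson$(\lambda)$ offspring. Treatments cancel from $L_r$, and we ignore them here. Let $g$ be a rooted tree of height at most $r$, with $N$ agents, of whom $Z_r$ are at distance $r$. Counting labelings gives
$$P(G^r\simeq g)=\frac{(m-1)\cdots(m-N+1)}{|\mathrm{Aut}(g)|}\,p^{N-1}(1-p)^{(N-Z_r)(m-N)+\binom N2-N+1},$$
where $\mathrm{Aut}(g)$ is the group of root-preserving automorphisms. Uniformly over $N=O(\log n)$, it follows that
$$P(G^r\simeq g)=(1+o(1))\frac{\lambda^{N-1}e^{-\lambda(N-Z_r)}}{|\mathrm{Aut}(g)|}=(1+o(1))\,\Pi_\lambda(G^r\simeq g).\tag{9}$$
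The same holds for $Q$ and $\Pi_\kappa$. Hence
$$\log L_r(g)=\mu N-(\lambda-\kappa)Z_r+O(1).\tag{10}$$

**Lemma A.4.** *Let $N,r\to\infty$ be integers with $N\asymp r^3$.*

*(a) There is an event determined by $G^r$, on which $|G^r|=(1+o(1))N$ and $Z_r=O(r^2)$, whose $\Pi_1$-probability is at least $\exp\{-(1+o(1))\pi^2N/(2r^2)\}$.*

*(b) $\Pi_1(|G^r|=N,\ Z_r=0)\ge\exp\{-(1+o(1))2\pi^2N/r^2\}$.*

*Proof.* Let $\omega=\pi/2$ for (a) and $\omega=\pi$ for (b). Set $\ell:=\lceil r^{1/4}\rceil$ and
$$z_j:=\Big(\ell+\sqrt{2N/r}\,\sin\frac{\omega(j-1)}{r-1}\Big)^2,\qquad1\le j\le r.$$
Then $\sum_jz_j=N(1+O(r^{-3/4}))$. Also $\sqrt{z_j}\ge\ell+\min\{j-1,r-j\}/K$, so $\sum_j1/z_j=O(1/\ell)$.

Under an auxiliary distribution $\tilde\Pi$, let $Z_1=\ell^2$, and let $Z_{j+1}$ given the past be Poisson with mean $Z_jz_{j+1}/z_j$. Then $Z_j/z_j$ is a martingale with mean one and variance at most $\sum_j1/z_j$. By Kolmogorov's maximal inequality, the event
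$$\mathcal E:=\Big\{\max_{1\le j\le r}|Z_j/z_j-1|\le\ell^{-1/4}\Big\}$$
has $\tilde\Pi(\mathcal E)\to1$.

As distributions of $(Z_1,\dots,Z_r)$, the divergence of $\tilde\Pi$ from $\Pi_1$ is
$$d=\log\big(e\,(\ell^2)!\big)+\sum_{j=1}^{r-1}\Big(z_{j+1}\log\frac{z_{j+1}}{z_j}-z_{j+1}+z_j\Big).$$
The first term is $o(r)$. The increments of $\sqrt{z_j}$ are bounded, so $z_{j+1}/z_j\to1$ uniformly. Therefore
$$d=o(r)+(2+o(1))\sum_j\big(\sqrt{z_{j+1}}-\sqrt{z_j}\big)^2=(2+o(1))\,\omega^2N/r^2.$$
The data processing inequality gives $d\ge-\tilde\Pi(\mathcal E)\log\Pi_1(\mathcal E)-\log2$, so $\Pi_1(\mathcal E)\ge e^{-(1+o(1))d}$. On $\mathcal E$ we have $|G^r|=N(1+O(r^{-1/16}))$ and $Z_r\le2z_r$. This proves (a).

For (b), we have $z_r=\ell^2$. Given $\mathcal E$, the tree therefore dies at the next step with probability at least $e^{-2\ell^2}=e^{-o(r)}$. It remains to obtain the exact size $N$.

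Let $f(M)$ be the $\Pi_1$-probability that the tree has $M$ agents and $Z_{r-1}=0$. Apply the construction with $N(1-r^{-1/20})$ and $r-2$ in place of $N$ and $r$. By the pigeonhole principle there is $N_0<N-1$ with
$$N-N_0=O(Nr^{-1/20}),\qquad f(N_0)\ge\exp\{-(1+o(1))2\pi^2N/r^2\}.$$

Under $\Pi_1$ the tree has $M$ agents with probability $e^{-M}M^{M-1}/M!\ge M^{-3/2}/e$. Given its size, it has the shape of a uniform rooted labeled tree, whose expected height is $O(\sqrt M)$ (Rényi and Szekeres 1967). By Markov's inequality, $f(M)\ge M^{-3/2}/(2e)$ for $1\le M\le r^2/K$.

Split $N-1-N_0$ into $J=O(r^{19/20})$ parts $N_1,\dots,N_J$ in this range. Giving the root $J+1$ subtrees with these sizes shows that
$$\Pi_1(|G^r|=N,\ Z_r=0)\ge\frac{e^{-1}}{(J+1)!}\prod_{i=0}^Jf(N_i)\ge f(N_0)\,e^{-O(J\log r)}.$$
Since $J\log r=o(r)$, this proves (b). ∎

### A.3 Theorem 4.2

**Case (i).** Take $s=1$ and $r=\lceil a^{-1}\log n\rceil$. In (7) we have $\epsilon\le\eta=o(r^{-2})$, and $x_0<0$ by (8). Lemmas A.2 and A.3 give $E_Q[L_r]\le K$. By (5) with $\tau=\sqrt C$, we get $\rho(C)\le KC^{-1/2}$. Theorem 4.1 completes this case.

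**Reduction for the other cases.** We first choose $v$ and $r_*$ in Lemma A.1.

If $\kappa\le1$, take $v=(\log n)^4$ and $r_*=\lceil a^{-1}\log n\rceil$. With $s=r_*^{-2}$, the sequence $y_j'$ is dominated by the recursion of Lemma A.3(a) with $x_0=0$ and $\epsilon=s$. So $Q(|G^{r_*}|>v)\le e^{1-v/r_*^2}$, and the last two terms in Lemma A.1 are $O(1/n)$.

If $\kappa>1$, take $v=(\log n)^{1+\beta}$ and $r_*=\lceil\log\log n/\log\kappa\rceil$. Since $E_Q|G^{r_*}|\le K\log n$, those two terms are $O((\log n)^{-\beta})$.

By Theorem 4.1 and Lemma A.1, it now suffices to evaluate $\rho(n')$ for $n/v^2\le n'\le n$. In this range $\log n'=\log n+O(\log\log n)$. Below we write $t:=\log\tau$ and consider only $t\asymp\log n$. We use two bounds on $b$:
$$\delta^rQ(L_r>\tau\delta^r)\ \le\ b(\tau)\ \le\ \sum_{j\ge0}\delta^jQ(L_j>\tau\delta^j)\qquad\text{for every }r.\tag{11}$$

**Cases (ii) and (iii).** Here $\mu>0$ and $s_0:=I(\kappa)/\mu\in[0,1)$. Let $\chi=4$ if $\kappa<1$ and $\chi=1$ if $\kappa=1$. We show that
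$$-\log b(\tau)=s_0t+(A_0+o(1))\,t^{1/3},\tag{12}$$
where
$$A_0:=\min_{u>0}\Big\{(1-s_0)au+\frac{\chi\pi^2}{2\mu u^2}\Big\}=\frac32\Big(\frac{\chi\pi^2a^2(1-s_0)^2}\mu\Big)^{1/3}.$$

*Upper bound on $b$.* Radii $r>2t/a$ contribute $O(\tau^{-2})$ to the sum in (11). Fix $\nu\in(0,1)$. For $r\le2t/a$ set
$$\bar r:=\max\{r,\lceil\nu t^{1/3}\rceil\},\qquad s:=s_0+(1-\nu)\frac{\chi\pi^2}{2\mu\bar r^2}.$$
For large $n$ we have $s\le1$. Since $\eta\bar r^2\to0$, the constant in (7) satisfies $\bar r^2\epsilon\to(1-\nu)\chi\pi^2/2$ uniformly in $r$.

If $\kappa=1$, then $x_0=O(\bar r^{-2})$. If $\kappa<1$, then $x_0$ tends to a negative limit by (8). Lemma A.3, applied with $\bar r$, and Lemma A.2 thus give $E_Q[L_r^s]\le K$ uniformly in $r$.

By Markov's inequality and $(s-s_0)r=O(1)$,
$$\begin{aligned}\delta^rQ(L_r>\tau\delta^r)&\le K\exp\Big\{-s_0t-(1-s_0)ar-(1-\nu)\frac{\chi\pi^2t}{2\mu\bar r^2}\Big\}\\&\le K\exp\big\{-s_0t-\big((1-\nu)A_0-a\nu\big)t^{1/3}\big\}.\end{aligned}$$
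The second line uses $r\ge\bar r-\nu t^{1/3}-1$. Sum these $O(t)$ terms and let $\nu\downarrow0$.

*Lower bound on $b$.* Let $u$ attain the minimum defining $A_0$, and let $r=\lceil ut^{1/3}\rceil$.

If $\kappa=1$, use the event in Lemma A.4(a) with $N=\lceil(1+\nu)t/\mu\rceil$. By (10), $L_r>\tau$ for the trees in this event. Then (9) and (11) give
$$-\log b(\tau)\le ar+(1+\nu+o(1))\frac{\pi^2t}{2\mu r^2},$$
and we let $\nu\downarrow0$.

If $\kappa<1$, consider the trees with $N$ agents and $Z_r=0$. By (10) we can choose $N=(t-ar)/\mu+O(1)$ so that $L_r>\tau\delta^r$ for all of them. The $\Pi_\kappa$-probability of each such tree is $\kappa^{-1}e^{-I(\kappa)N}$ times its $\Pi_1$-probability. Lemma A.4(b), (9) and (11) give
$$-\log b(\tau)\le ar+s_0(t-ar)+(1+o(1))\frac{2\pi^2t}{\mu r^2}=s_0t+(A_0+o(1))t^{1/3}.$$
This proves (12).

*Evaluation of $\rho$.* Choose $t$ to solve $(1+s_0)t+A_0t^{1/3}=\log n'$. By (12), the logarithms of $b(\tau)$ and $\tau/n'$ differ by $o(t^{1/3})$. With $\gamma=I(\kappa)/I(\lambda)$ we have $1+s_0=1/(1-\gamma)$. So (1) yields
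$$-\log\rho(n')=\gamma\log n+\big((1-\gamma)^{4/3}A_0+o(1)\big)(\log n)^{1/3}.$$
Substituting $1-s_0=(1-2\gamma)/(1-\gamma)$ and $\mu=(1-\gamma)I(\lambda)$ gives the constants in (ii) and (iii).

**Case (iv).** Lemma A.2 and Markov's inequality give $Q(L_r>\tau\delta^r)\le K\exp(-c_1t\kappa^{-r})$, because $r\kappa^{-r}$ is bounded. Splitting the sum where $\kappa^r=t$ gives
$$b(\tau)\le K\sum_r\delta^r\exp(-c_1t\kappa^{-r})\le Kt^{-\beta}.\tag{13}$$

For the lower bound, note that under $\Pi_\kappa$ the martingale $Z_r/\kappa^r$ is bounded in $L^2$. It converges almost surely to a limit $V$ with mean one, and $|G^r|/\kappa^r\to V\kappa/(\kappa-1)$. Hence
$$\kappa^{-r}\big(\mu|G^r|-(\lambda-\kappa)Z_r\big)\to\frac{V}{\kappa-1}\Big(\kappa\log\frac\kappa\lambda+\lambda-\kappa\Big).$$
The last factor is positive because $\kappa\ne\lambda$. So there is $c_2>0$ such that, for all large $r$, the event
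$$|G^r|\le\kappa^r/c_2\quad\text{and}\quad\mu|G^r|-(\lambda-\kappa)Z_r\ge c_2\kappa^r$$
has $\Pi_\kappa$-probability at least $c_2$. Take the least $r$ with $c_2\kappa^r\ge2t$. The trees in this event have $O(\log n)$ agents, so (9), (10) and (11) give $b(\tau)\ge\delta^r/K\ge t^{-\beta}/K$.

Applying (1) with $\tau=\sqrt{n'}$ and with $\tau=n'$ gives $\rho(n')\asymp(\log n)^{-\beta}$. ∎

### A.4 Theorem 4.3

**Parts (i) and (ii).** We again ignore treatments. Let $\mathcal A$ be a finite set of trees of height at most $r$, each with $P(G^r\simeq g)\le K/n$. For signs $\xi_g\in\{-1,1\}$, the function
$$h_\xi:=\tfrac12\delta^r\sum_{g\in\mathcal A}\xi_g\mathbf 1\{G^r\simeq g\}$$
satisfies Assumption 3.2. With independent standard normal errors, changing one sign gives a divergence of at most $K$.

Draw the signs uniformly. For each $g$, apply the two-point bound to the $Q$-average of $\tilde h$ over $\{G^r\simeq g\}$, conditionally on the other signs. Summing over $g$ gives
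$$\mathcal R_h\ge\delta^rQ(G^r\in\mathcal A)/K.$$
By (9), a tree with $N=O(\log n)$ agents has $P(G^r\simeq g)\le Ke^{-(1+I(\lambda))N+\lambda Z_r}$.

For (i), let $\mathcal A$ consist of the trees with $N=\lceil\log n/(1+I(\lambda))\rceil$ agents and $Z_r=0$, where $r=\lceil N^{1/3}\rceil$. By Lemma A.4(b), $\delta^rQ(G^r\in\mathcal A)\ge e^{-I(\kappa)N-O(N^{1/3})}$.

For (ii), let $\mathcal A$ be the event in Lemma A.4(a), with $N=\lceil(1+\nu)\log n/(1+I(\lambda))\rceil$ and $r=\lceil(\pi^2N/a)^{1/3}\rceil$. Then
$$\delta^rQ(G^r\in\mathcal A)\ge\exp\big\{-(\tfrac32+o(1))(\pi^2a^2N)^{1/3}\big\}.$$
Let $\nu\downarrow0$.

**Part (iii).** Let $\hat h$ be the estimator of AGT. Call $g^r$ rare if $P(G^r\simeq g^r)<C^{-1/4}$.

Suppose $r\ge1$ and $g^r$ is not rare. By Chebyshev's inequality, at least $k$ communities contain an exact match at radius $r$, except with probability $O(C^{-3/4})$. Given networks with this property, $\hat h(g)$ has bias at most $\delta^r$. Its conditional variance is always at most $2/k$, and its conditional bias at most $2$. Taking $r$ as large as possible for each $g$ gives
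$$E\int|\hat h-h|\,dQ\le KC^{-1/4}+K\sum_r\delta^rQ(G^r\text{ is rare}).$$

Let $N=(\log C)/40$. A rare configuration falls into at least one of three classes.

1. It has $L_r>C^{1/8}$ or more than $N$ agents. By Lemma A.2, this class has $Q$-probability at most $K\exp(-\kappa^{-r}\log C/K)$.
2. It has at most $N$ agents and contains a cycle. Given a breadth-first spanning tree, each further pair is linked with probability at most $q$. So this class has probability at most $N^2\kappa/m$.
3. It is a tree with at most $N$ agents and $Q$-probability below $C^{-1/8}$. There are at most $2\cdot8^N$ rooted trees of this size with binary treatments. So this class has probability $O(C^{-1/16})$.

Summing as in (13), and using $m\ge(\log C)^{2+\beta}$, bounds the integrated error by $K(\log C)^{-\beta}$. The claim follows because $\log C\asymp\log n$. ∎
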